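# Ordinal Embedding in High Dimensions and Across Gaps: A Projective Landmark Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Ordinal embedding seeks the positions of $n$ objects in $\mathbb R^d$ from comparisons of their distances. For correctly answered comparisons, the published recovery guarantees need the objects to fill a region densely, which takes a number of objects exponential in $d$. We show that polynomially many objects suffice, and we recover them in polynomial time. The objects may be drawn independently from different unknown densities on the unit ball, with any number of separated clusters. We ask only that each density have some thickness $\sigma$. This covers arbitrary configurations after a small Gaussian perturbation. For every $d\ge2$, linear programs embed a subset of $\mathrm{poly}(d/\sigma\epsilon)$ objects, first up to a projective transformation and then up to a similarity. All other objects are then placed to within $\epsilon$ in time linear in $n$. The method uses $O(dn\log(d/\sigma\epsilon))$ comparisons, which is optimal for small $\epsilon$.

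## 1. Introduction

We study the recovery of unknown points $x_1,\dots,x_n\in\mathbb R^d$ from *triplets*. Given three objects $(a,b,c)$, an oracle reports which of $b$ and $c$ is nearer to $a$. Triplets are unchanged by a similarity (an isometry followed by a scaling), so the goal is to recover the points up to one.

Anderton & Aslam (2019) reduced the large-$n$ problem to a small one. Their algorithm, LLOE, embeds a random reference subset and then locates each further object by $O(d)$ binary searches. The subset is embedded by nonconvex optimization with no guarantee, and their error bound assumes that its positions are exact. They leave two obstacles to this first step as their main open problems: high dimension, and large gaps between clusters.

Existing theory gives no useful bound in either case. Its error bounds are stated in terms of the covering radius of the sample, which is at least $n^{-1/d}$ for $n$ points in the unit ball. To our knowledge, it has been open whether the triplets of $\mathrm{poly}(d)$ points from a general unknown distribution allow recovery at all, even with unlimited computation.

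This work overcomes both obstacles. Let $d\ge2$, and let the points be independent, each with its own unknown $\sigma$-thick density on the unit ball. Thickness (Definition 1) says that eroding the density by a distance $t$ removes at most $t/\sigma$ of its mass. Put $K=\lceil d/(\sigma\epsilon\delta)\rceil$. Our main result, Theorem 3, is the following.

> There is an absolute constant $C$ such that, if $n\ge K^C$, then with probability $1-\delta$ every point is recovered to within $\epsilon$, using $O(dn\log K)$ triplets and $O(n(d^2+d\log K))$ arithmetic operations.

In particular, there is an absolute $c>0$ such that $O(dn\log n)$ triplets give error $n^{-c}$ whenever $d\le n^c$ and $\sigma\ge n^{-c}$. We assume no connectivity, no lower bound on the density, and no bound on the number of clusters.

**Our Algorithm.** The algorithm has three steps.

1. One linear program per reference point finds that point's coordinates up to a common projective transformation.
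2. One more linear program finds a sphere in these coordinates, which restores the Euclidean structure.
3. A variant of the second phase of LLOE places the remaining points.

We call the first two steps Projective Landmark Embedding (PLE). Section 2 describes PLE and Section 3 the full algorithm. Section 4 states the guarantees, and Section 5 gives lower bounds. Proofs are in the appendix.

The result is theoretical. The exponent $C$ is large, and we report no experiments. The guarantee concerns our algorithm's output, which may misorder nearly tied triplets. We make no claim about every embedding that satisfies a set of triplets, which is the subject of Conjecture 1 of Anderton & Aslam (2019).

### 1.1. Related Work

Kleindessner & von Luxburg (2014) proved that ordinal embedding is consistent as the sample becomes dense in a connected domain. Arias-Castro (2017) bounded the error by the covering radius when all pairs of distances are compared, and reported the square root of this rate for triplets. He also analyzed landmark designs, where his guaranteed method embeds the landmarks by brute force. Arias-Castro, Berenfeld & Kane (2023) removed connectedness, without a rate. Ellenberg & Jain (2019) found the essentially optimal rate for $d=1$, and gave experimental evidence that the exponent for random points does not depend on $d$.

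Among algorithms, Anderton, Pavlu & Aslam (2018) use $O(dn\log n)$ triplets, with a guarantee for data that are dense in their convex hull. Jamieson & Nowak (2011) showed that $\Omega(dn\log n)$ triplets are needed to determine all the others. For arbitrary sets of triplets, Arvanitakis, Chatziafratis & Luo (2026) prove conditional hardness of approximation. For the related problem of denoising distances on a manifold, Huang, Jiradilok & Mossel (2026) beat the covering radius with the rate $n^{-2/(d+5)}$, whose exponent still decays with $d$.

Jain, Jamieson & Nowak (2016) and Ghosh, Chen & Yue (2019) obtain bounds polynomial in $d$ when answers are random with a known link function. There the frequency of an answer reveals a numerical difference of squared distances. Correct answers carry no such information, so those recovery results do not apply here.

Several of our ingredients have earlier sources.

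- Searching for transformations of variables that satisfy an additive relation goes back to Breiman & Friedman (1985) and Donnell, Buja & Stuetzle (1994). In web geometry such identities are called abelian relations (Pereira & Pirio, 2015).
- Lyu & Fu (2022), following Yang et al. (2020), differentiate an additive relation twice to show that the unknown functions in a post-nonlinear mixture are affine. Our Lemma 1 adapts this idea to spheres. Their finite-sample bound assumes bounded fourth derivatives and the solution of a nonconvex program. Our unknown functions may jump, and our programs are linear.
- That a circle and its center determine the Euclidean structure is the idea behind the Poncelet–Steiner theorem. Reconstructing projectively and then upgrading is standard in computer vision (Hartley & Zisserman, 2004).
- The shells of Section 3 are those of Anderton & Aslam (2019). Locating a point from its comparisons of known points is due to Davenport (2013), among others.

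## 2. Projective Landmark Embedding

Write $\mathbb B$ for the unit ball of $\mathbb R^d$, where $d\ge 2$, and $q_a(x)=\|x-a\|^2$.

**Definition 1 (Thickness).** For a probability density $p$, let $p_t(x)=\inf_{\|v\|<t}p(x+v)$. For $\sigma\in(0,1]$, we call $p$ *$\sigma$-thick* if $\int p_t\ge1-t/\sigma$ for all $t>0$.

The uniform density on a convex body containing a ball of radius $r$ is $(r/d)$-thick. Indeed, $p_t=p$ on the copy of the body shrunk by the factor $1-t/r$ about the center of that ball. Any mixture of $\sigma$-thick densities is $\sigma$-thick, whatever the number, weights and locations of its components.

Let $\mu$ be the average of the laws of $x_1,\dots,x_n$, and let $p$ be its $\sigma$-thick density. If we draw $n_0$ indices uniformly with replacement, the law of the corresponding points is within total variation $n_0^2/n$ of $\mu^{\otimes n_0}$, since the two can be coupled unless an index repeats. We therefore describe PLE for i.i.d. draws from $\mu$.

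**Parameters.** Throughout, $K\ge\max(d,1/\sigma)$ is an integer, and $C,c$ are positive absolute constants that may change from line to line. Every tuning parameter is an integer power of $K$. For numbers in $(0,1)$, the notation $\alpha\gg\beta$ means that $\beta$ is at most a sufficiently large absolute power of $\alpha$. A chain $1/K\gg t\gg\theta\gg\cdots$ is fixed from left to right, so each of its members is $K^{-O(1)}$.

### 2.1. Triplet Selection

PLE draws *landmarks* $a_0,\dots,a_d$, a *pivot* $z$, *probes* $y_1,\dots,y_m$, and *reference points* $b_1,\dots,b_N$. It sorts the probes and the pivot by distance from each landmark and from each reference point. It also asks whether each $b_j$ is nearer to $a_0$ than $z$ is. If so, $b_j$ is *inner*, and otherwise it is *outer*.

### 2.2. Two Linear Programs

**Projective coordinates.** Fix a reference point $b$ and write $a_{d+1}=b$. A vector $h\in\mathbb R^m$ assigns a number to each probe. For $0\le k\le d+1$, list its entries as $h_{(1)},\dots,h_{(m)}$ in order of distance from $a_k$, and put
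$$V_k(h)=|h_{(m)}|+\sum_{i<m}|h_{(i+1)}-h_{(i)}|.$$
In the same ranking, the $\ell$ probes just after the pivot and the $\ell$ probes just before it form two *windows*. Let $\Delta_kh$ be the mean of $h$ on the later window minus its mean on the earlier one. Given a bound $M$, find any $h_0,\dots,h_{d+1}\in\mathbb R^m$ with
$$\sum_{k=0}^{d+1}h_k=0,\qquad V_k(h_k)\le M\ \text{ for all }k,\qquad \Delta_{d+1}h_{d+1}=-1.\tag{1}$$
This is a linear program that depends only on rankings. Its output is
$$\pi(b)=(\Delta_0h_0,\dots,\Delta_dh_d)\in\mathbb R^{d+1}.$$

**Euclidean coordinates.** Write $\pi_j=\pi(b_j)$. Find any symmetric bilinear form $Q$ on $\mathbb R^{d+1}$ with
$$Q(\pi_j,\pi_j)\le-1\ \text{ for inner }b_j,\qquad Q(\pi_j,\pi_j)\ge1\ \text{ for outer }b_j.\tag{2}$$
With $e_0=(1,0,\dots,0)$, set
$$U_j=\frac{Q(e_0,e_0)}{Q(e_0,\pi_j)}\,\pi_j-e_0,\qquad G_{ij}=-\frac{Q(U_i,U_j)}{Q(e_0,e_0)}.\tag{3}$$
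PLE returns vectors $\hat b_1,\dots,\hat b_N\in\mathbb R^d$ with Gram matrix $G$. If any step is undefined or infeasible, it reports failure.

### 2.3. Geometric Insights

Let $\alpha_0,\dots,\alpha_d$ be the barycentric coordinates of $b$, so that $\sum\alpha_k=1$ and $\sum\alpha_ka_k=b$. Expanding the squares shows that
$$q_b-\sum_{k=0}^d\alpha_kq_{a_k}\ \text{ is constant on }\mathbb R^d.\tag{4}$$
Suitably scaled and shifted, the true squared distances therefore solve (1).

To see why other solutions resemble this one, consider $F=\sum_{k=0}^{d+1}f_k\circ q_{a_k}$ for smooth functions $f_k$. With $v_k=x-a_k$, and derivatives of $f_k$ taken at $q_{a_k}(x)$,
$$\nabla F(x)=2\sum_kf_k'v_k,\qquad \nabla^2F(x)=4\sum_kf_k''v_kv_k^{\mathsf T}+2\Big(\sum_kf_k'\Big)I.\tag{5}$$
For $d\ge3$ the matrices $v_kv_k^{\mathsf T}$ and $I$ are typically independent. If $F$ vanishes near $x$, each $f_k$ is then locally affine, with slopes proportional to the coefficients in (4). The plane needs higher derivatives.

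Let $JF(x)$ be the largest absolute value of a partial derivative of $F$ at $x$ of order between $1$ and $6$. Call $x\in\mathbb B\setminus\{a_0,\dots,a_{d+1}\}$ *$\kappa$-rigid* if, for all $C^6$ functions $f_k$ on $(0,\infty)$,
$$\kappa\max_k|f_k''(q_{a_k}(x))|\le JF(x).$$

**Lemma 1 (Local rigidity).** *Fix $x\in\mathbb B$ and $\kappa\in(0,1)$, and draw $a_0,\dots,a_{d+1}$ independently from $\mu$. Then $x$ is $\kappa$-rigid with probability at least $1-K^C\kappa^c$.*

High dimension is harmless because we never look for sample points that are close together. A solution of (1) is a bounded combination of indicators of balls, so a relation that holds on polynomially many probes holds approximately on all of $\mu$.

Gaps are more subtle, because (1) need not determine the distances. Suppose the points are slightly perturbed vertices of a cube. Squared distances rounded to their unperturbed values satisfy a relation of their own, and a multiple of it can be added to a solution. Nor can we restrict to one cluster, since no two sampled points may share one.

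PLE therefore reads only the *slope* of each $h_k$ at the pivot. It obtains $\Delta_kh_k\approx w_k\alpha_k/w_{d+1}$, where $w_k$ is the unknown separation, in squared distance, of the two windows of $a_k$. The numbers $w_0,\dots,w_d$ are the same for every $b$, so $\pi(b)$ is close to a fixed projective image of $b$. Program (2) then finds a sphere centered at $a_0$. The polar hyperplane of its center is the hyperplane at infinity, and this gives (3).

## 3. Large-Scale Embedding

Algorithm 1 extends the reference embedding to all objects. As in LLOE, binary search traps an object in a spherical shell around each of several anchors. With gaps in the data, some shells are thick. We detect this and let the affected objects rank a small part of the reference set instead. Such objects are rare enough that their total cost is $O(n)$. The parameters $\rho,\gamma,N_0$ are fixed in Appendix E.

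**Algorithm 1** Embed$(n,d,\sigma,\epsilon,\delta)$

*PLE phase*

1. Run PLE on randomly sampled objects, and multiply its output $\hat b_1,\dots,\hat b_N$ by $\rho/2$.
2. Take $b_1,\dots,b_{d+1}$ as *anchors*. Sort $b_{d+2},\dots,b_N$ by distance from each anchor.

*Shell phase, for each object $x$ outside the reference set, in parallel*

3. Insert $x$ into the list of each anchor $b_k$ by binary search. Let $b^-,b^+$ be its neighbors and $D_k^\pm=\|\hat b^\pm-\hat b_k\|^2$. The shell is *thin* if both neighbors exist and $D_k^+-D_k^-\le\sqrt\gamma$.
4. If all shells are thin, obtain $\hat x$ from the linear equations
$$\|\hat x-\hat b_k\|^2-\|\hat x-\hat b_1\|^2=D_k^--D_1^-,\qquad 2\le k\le d+1.$$
5. Otherwise sort $b_1,\dots,b_{N_0}$ by distance from $x$. By linear programming, find $\hat x\in[-1,1]^d$ with $\|\hat x-\hat b_i\|^2\le\|\hat x-\hat b_j\|^2+\sqrt\gamma$ whenever $b_i$ precedes $b_j$.

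## 4. Convergence

**Bounding projective error.** The first theorem is the core of the analysis.

**Theorem 1 (Projective accuracy).** *There are $m,\ell,M\le K^{O(1)}$, depending only on $K$, with the following property. If the landmarks, pivot, probes and $b$ are i.i.d. from $\mu$, then with probability at least $1-1/K$, program (1) is feasible and every solution satisfies*
$$\pi(b)=\lambda\,\Lambda(\tilde b,1)\quad\text{for some }\lambda>0\text{ and some }\tilde b\text{ with }\|\tilde b-b\|\le1/K.$$
*Here $\Lambda$ is an invertible matrix determined by the landmarks, pivot and probes alone, and $\Lambda(a_0,1)$ is a positive multiple of $e_0$.*

**Bounding reference error.** A quadric that classifies most of a thick distribution as a typical sphere does must be close to that sphere. This gives the guarantee for PLE.

**Theorem 2 (Reference accuracy).** *Let $N$ be a sufficiently large absolute power of $K$. Using $K^{O(1)}$ i.i.d. points, triplets and operations, PLE has the following guarantee with probability at least $1-1/K$. For some orthogonal matrix $O$, and $r=\|z-a_0\|$,*
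$$\max_{j\le N}\big\|\hat b_j-O(b_j-a_0)/r\big\|\le1/K.$$

**Bounding embedding error.** We can now state the main result.

**Theorem 3 (Recovery in polynomial time).** *There is an absolute constant $C$ such that the following holds. Let $d\ge2$, let $\sigma,\epsilon,\delta\in(0,1]$, put $K=\lceil d/(\sigma\epsilon\delta)\rceil$, and let $n\ge K^C$. Let $x_1,\dots,x_n$ be independent, each with a $\sigma$-thick density supported in $\mathbb B$. With probability at least $1-\delta$, Algorithm 1 asks at most $Cdn\log K$ triplets, performs $O(n(d^2+d\log K))$ arithmetic operations, and returns $\hat x_1,\dots,\hat x_n$ such that, for some similarity $\Phi$,*
$$\max_{i\le n}\|\Phi(\hat x_i)-x_i\|\le\epsilon.$$

Since the densities may differ, the theorem applies to perturbed worst-case inputs, as in the smoothed analysis of Spielman & Teng (2004).

**Corollary 1 (Perturbed configurations).** *Let $c_1,\dots,c_n$ be arbitrary points of norm at most $R$ in $\mathbb R^d$, $d\ge2$. Let $x_i=c_i+sg_i$, where $0<s\le R$ and the $g_i$ are independent standard Gaussians. If $n\ge(dR/(s\epsilon\delta))^C$, then with probability at least $1-\delta$ all $x_i$ are recovered to within $\epsilon s$, up to a similarity, in polynomial time from $O(dn\log n)$ triplets.*

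For a mixture of spherical Gaussians, this recovers both the interior of every cluster and the gaps between clusters.

**On Unknown Dimension.** An upper bound on $d$ suffices. With probability at least $1-2/K$, the true dimension is the least $d'$ for which (1) is feasible with landmarks $a_0,\dots,a_{d'}$. The proof ends Appendix C.

**On Noisy Triplets.** Suppose questions can be repeated, and each answer is independently wrong with a fixed probability below $1/2$. Noisy binary search in a list of length $N$ costs $O(\log(N/\delta'))$ comparisons for failure probability $\delta'$ (Feige et al., 1994). Use it in step 3 with $\delta'=n^{-3}$, and repeat each of the other $O(n)$ questions $O(\log n)$ times. The recovery guarantee then holds with $O(dn\log n)$ triplets.

## 5. Limits of Any Method

The assumption $d\ge2$ is necessary. On the line, two well-separated intervals can be moved apart without changing any triplet (Ellenberg & Jain, 2019, Example 2). The triplet count and the polynomial dependence on $1/\sigma$ are necessary too.

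**Proposition 1 (Lower bounds).**

*(a) Let the points be i.i.d. uniform in $\mathbb B$, and let $\epsilon<1/(d+2)$. An algorithm that achieves error $\epsilon$ with probability $1/2$ needs a budget of at least $d(n-d-1)\log_2\frac1{(d+2)\epsilon}-1$ triplets.*

*(b) If $n\ge3$ and $\sigma\le c/(n^2d^{3/2})$, no algorithm achieves error $c$ with probability $2/3$ on all $\sigma$-thick inputs, even given every triplet.*

By (a), the triplet count in Theorem 3 is optimal up to an absolute factor when $\sigma\le1/d$, $\delta\le 1/2$ and $\epsilon\le\min(\sigma,\delta,(d+2)^{-2})$.

## 6. Final Thoughts

High dimension and gaps between clusters cost only polynomially many objects, and the recovery can be done by linear programming. The reference embedding that landmark methods assume can therefore be computed with a guarantee.

Three questions remain. The first is the true exponent $C$, which decides whether a method of this kind can be practical. The second is whether the output can be refined, in polynomial time and in this generality, to satisfy every triplet. The third is what can be recovered when the data are far from Euclidean in the target dimension.

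## Appendix A. Tools

In the estimates below, the constants $C,c$ do not depend on the exponents chosen in a parameter chain. Let $\mu_t$ be the measure with density $p_t$. It decreases with $t$, and $\mu-\mu_t$ has mass at most $t/\sigma$. Let $u_t$ be the uniform density on the ball of radius $t$ about the origin. By Definition 1, $\mu_t*u_t\le\mu$.

We use two published results.

**Anti-concentration** (Carbery & Wright, 2001). If $X$ is uniform on a convex body and $P\neq0$ is a polynomial of degree at most $D$, then $\Pr(|P(X)|\le s\,\mathbb E|P(X)|)\le CDs^{1/D}$.

**Uniform convergence** (Vapnik & Chervonenkis, 1971). Call a subset of $\mathbb R^d$ *simple* if it is a Boolean combination of at most eight inequalities of degree at most two. Simple sets have VC dimension $O(d^2)$. Hence, for $m\ge K^C$, with probability at least $1-1/(10K)$ the empirical measure of $m$ i.i.d. points is within $m^{-1/3}$ of $\mu$ on every simple set.

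We also need a smoothing kernel. Fix $D$, and let $\psi$ be the density on $\mathbb R^k$ proportional to $(1-\|v\|^2)_+^{D+1}$. It is radial and $C^D$. The ball of radius $1-1/(2k)$ holds at least half the volume of the unit ball, so the normalizing constant is at least $\frac12(2k)^{-D-1}$ times that volume. Each partial derivative of $\psi$ of order at most $D$ is therefore bounded by $(2k)^{C_D}u_1$. Let $\psi_t$ be $\psi$ rescaled to radius $t\le1$. For locally bounded measurable $H$,
$$|\partial^\nu(H*\psi_t)|\le(2k/t)^{C_D}\,(|H|*u_t),\qquad|\nu|\le D.\tag{6}$$

For a polynomial $P$, let $\|P\|$ be its largest absolute coefficient.

**Lemma 2 (Polynomials).** *Let $P\ne0$ have degree at most $D$ on $\mathbb R^k$.*

*(a) If $B$ is a ball of radius $t\le1$ whose center has norm at most $4$, then $\|P\|\le(2k/t)^{C_D}\operatorname{avg}_B|P|$.*

*(b) If $X$ has a $\sigma$-thick density supported in the ball of radius $2$ about the origin, then $\Pr(|P(X)|\le s\|P\|)\le(2k/\sigma)^{C_D}s^{c_D}$ for all $s>0$.*

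*Proof.* (a) If $|\nu|=\deg P$, then $\partial^\nu(P*\psi_t)$ is $\nu!$ times the coefficient of $x^\nu$. So (6), at the center of $B$, bounds the top-degree coefficients. Subtract the top-degree part, which on $B$ is at most $(5k)^D$ times its largest coefficient, and repeat.

(b) Assume $s\le1$. Apart from mass $t/\sigma$, the law of $X$ is a mixture of uniform laws on balls of radius $t$. By (a) and anti-concentration, the probability is at most $t/\sigma+(2k/t)^{C_D}s^{1/D}$. Take $t$ to be a small power of $s$. ∎

In particular, for every $a$ and every interval $I$,
$$\mu\{q_a\in I\}\le K^C|I|^c.\tag{7}$$

**Lemma 3 (Random simplices).** *Let $A$ have columns $(a_k,1)$, $0\le k\le d$, with the $a_k$ i.i.d. from $\mu$. Then $\|A^{-1}\|\le1/t$ with probability at least $1-K^Ct^c$.*

*Proof.* Let $\nu$ be a unit vector orthogonal to all columns but the $k$th. Row $k$ of $A^{-1}$ has norm $1/|\nu\cdot(a_k,1)|$. Given the other columns, $\nu\cdot(a_k,1)$ is a polynomial in $a_k$ of norm at least $(d+1)^{-1/2}$. Apply Lemma 2(b) and a union bound. ∎

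Under $\mu_t$, the variable $q_a$ has density
$$\varphi_{a,t}(s)=\tfrac12s^{d/2-1}\int_{S^{d-1}}p_t(a+\sqrt s\,\omega)\,d\omega.$$

**Lemma 4 (Typical spheres).** *Let $a\in\mathbb B$, $1/K\gg t$, $z\sim\mu$ and $s_0=q_a(z)$. With probability at least $1-K^Ct^c$ we have $s_0\ge t$ and $\varphi_{a,2t}(s_0)\ge t$. In that case $\varphi_{a,t}\ge t/2$ on $[s_0-t^3,s_0+t^3]$.*

*Proof.* By (7), $\Pr(s_0<t)\le K^Ct^c$. Since $q_a$ takes values in $[0,4]$, the set where $\varphi_{a,2t}(q_a)<t$ has $\mu_{2t}$-mass at most $4t$. Its $\mu$-mass is then at most $4t+2t/\sigma$.

If $s_0\ge t$ and $|s-s_0|\le t^3$, then $|\sqrt s-\sqrt{s_0}|\le t$, so $p_t(a+\sqrt s\,\omega)\ge p_{2t}(a+\sqrt{s_0}\,\omega)$. Also $(s/s_0)^{d/2-1}\ge(1-t^2)^{d/2}\ge1/2$. ∎

## Appendix B. Proof of Lemma 1

**The case $d\ge3$.** Fix $k$. The $d+2$ matrices $I$ and $v_jv_j^{\mathsf T}$, $j\ne k$, do not span the symmetric matrices, because $d+2<d(d+1)/2$. Choose a symmetric $Z$ of Frobenius norm one orthogonal to them, independently of $a_k$. By (5),
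$$4|f_k''|\,|v_k^{\mathsf T}Zv_k|=|\langle Z,\nabla^2F(x)\rangle|\le d\,JF(x).$$
As a polynomial in $a_k$, the quantity $v_k^{\mathsf T}Zv_k$ has norm at least $1/d$. By Lemma 2(b), its absolute value is at least $d\kappa$ except with probability $K^C\kappa^c$. A union bound over $k$ finishes this case.

**The case $d=2$.** Identify $\mathbb R^2$ with $\mathbb C$. For a displacement $X$, with $Y=\bar X$,
$$q_{a_k}(x+X)-q_{a_k}(x)=L_k:=XY+\bar v_kX+v_kY.$$
Let $g_k$ be the degree-six Taylor polynomial of $f_k$ at $q_{a_k}(x)$, without its constant term. The degree-six Taylor polynomial of $F-F(x)$ is $\sum_{k=0}^3g_k(L_k)$ with terms of degree above six removed. Call this $T(g)$.

Almost surely $a_0,a_1,a_2$ are not collinear, so there is a relation $\sum\lambda_kL_k=0$ with $\lambda_3=1$. Replacing each $g_k(s)$ by $g_k(s)-g_3'(0)\lambda_ks$ changes neither $T(g)$ nor any $g_k''(0)$. So we may restrict $T$ to the $23$-dimensional space where $g_3'(0)=0$.

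The entries of $T$ are polynomials in the $v_k$ and $\bar v_k$. Treat these as eight independent complex variables. We claim that $T$ is injective at
$$L_0=XY+X,\quad L_1=XY+Y,\quad L_2=XY+X+Y,\quad L_3=XY+X-Y.$$
Suppose $T(g)=0$, and write $u=g_2'$ and $w=g_3'$, so that $w(0)=0$. Setting $Y=0$, and then $X=0$, gives
$$g_0(s)=-g_2(s)-g_3(s),\qquad g_1(s)=-g_2(s)-g_3(-s).$$
The terms linear in $Y$, and those linear in $X$, then give
$$u(s)-w(s)\equiv u(0)(1+s)\equiv u(s)+(1+2s)w(-s)\pmod{s^6}.$$
Thus $w(s)\equiv-(1+2s)w(-s)\equiv(1-4s^2)w(s)$ modulo $s^6$, so $w\equiv0$ modulo $s^4$. It follows that, modulo $s^5$,
$$g_3\equiv0,\qquad g_2\equiv-g_0\equiv-g_1\equiv u(0)(s+s^2/2).$$
The coefficient of $X^2Y^2$ in $T(g)$ is then $-u(0)/2$. So $u(0)=0$, and every $g_k$ vanishes modulo $s^5$. The fifth powers of $X,Y,X+Y,X-Y$ are linearly independent, as are their sixth powers. Hence $g=0$, which proves the claim.

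Some $23\times23$ minor $\Gamma$ of $T$ is therefore a nonzero polynomial. The variables $(v_k,\bar v_k)$ are an invertible linear function of the real coordinates of $v_k$, so $|\Gamma|^2$ is a fixed nonzero real polynomial in these coordinates. As a polynomial in $(a_0,\dots,a_3)\in\mathbb R^8$, its top-degree coefficients do not depend on $x$.

The joint density of $(a_0,\dots,a_3)$ is $(\sigma/4)$-thick and supported in the ball of radius $2$. By Lemma 2(b), for any absolute $C'$ we have $|\Gamma|\ge C'\kappa$ except with probability $K^C\kappa^c$. The entries of $T$ are bounded, so Cramer's rule gives $|g_k''(0)|\le C'JF(x)/|\Gamma|$ for a suitable $C'$. ∎

## Appendix C. Proof of Theorem 1

Choose
$$1/K\gg t\gg\theta\gg1/M\gg\tau\gg\kappa\gg\eta,\qquad m=\eta^{-3},\qquad\ell=\theta m.$$
Write $q_k=q_{a_k}$, $s_k=q_k(z)$ and $I_k=[s_k-t^3,s_k+t^3]$. Let $A$ be as in Lemma 3, and let $\mathcal R$ be the set of $\kappa$-rigid points. Each of the following events fails with probability at most $1/(5K)$.

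- **(E1)** $\|A^{-1}\|\le1/t$.
- **(E2)** For each $k\le d+1$, we have $s_k\ge t$ and $\varphi_{a_k,t}\ge t/2$ on $I_k$.
- **(E3)** For each $k\le d$, we have $\mu\{q_k\in I_k,\ q_{d+1}\in I_{d+1}\}\ge t^7$.
- **(E4)** $\mu(\mathbb B\setminus\mathcal R)\le\kappa^c$.
- **(E5)** The empirical measure of the probes is within $\eta$ of $\mu$ on simple sets.

Events (E1) and (E2) come from Lemmas 3 and 4. For (E3), cut $[0,4]^2$ into $16t^{-6}$ squares of side $t^3$. The probability that $(s_k,s_{d+1})$ falls in a square whose preimage has mass below $t^7$ is at most $16t$. Event (E4) follows from Lemma 1 by Fubini's theorem and Markov's inequality. Event (E5) is uniform convergence. From now on we assume all five, and the argument is deterministic.

**Step 1: the windows.** By (E2), $q_k$ falls in each half of $I_k$ with probability at least $t^4/2$. By (E5), both windows of $a_k$ exist and their $q_k$-values lie in $I_k$.

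Let $w_k=\Delta_kq_k$, where a function is identified with its vector of values on the probes. By (7) and (E5), at most $\ell/2$ probes have $q_k\in[s_k,s_k+2M^{-1/2}]$. Hence
$$M^{-1/2}\le w_k\le1.\tag{8}$$

**Step 2: feasibility.** Let $\alpha=A^{-1}(b,1)$, so that $\|\alpha\|\le2/t$. Let $\beta$ be the constant in (4). Evaluating at the origin gives $|\beta|\le1+\|\alpha\|_1$. Put
$$h_k=\alpha_kq_k/w_{d+1}\quad(k\le d),\qquad h_{d+1}=(\beta-q_{d+1})/w_{d+1}.$$
These satisfy both equations in (1). By (8), $V_k(h_k)\le K^CM^{1/2}/t\le M$.

**Step 3: from the probes to $\mu$.** Now let $(h_k)$ be any solution. Number the probes in the order of $a_k$, and put $\omega_{ki}=h_{k,(i)}-h_{k,(i+1)}$, with $h_{k,(m+1)}=0$. Define
$$H_k(x)=\sum_{i=1}^m\omega_{ki}\,\mathbf 1\{q_k(x)\le q_k(y_{(i)})\}.$$
Then $H_k$ agrees with $h_k$ on the probes, and $\sum_i|\omega_{ki}|\le M$.

The sum $H=\sum_kH_k$ vanishes on the probes. Its square is a combination of indicators of intersections of two balls, with total absolute weight at most $(d+2)^2M^2$. By (E5),
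$$\int H^2\,d\mu\le(d+2)^2M^2\eta.$$

**Step 4: smoothing.** Use the kernel with $D=6$. Since $H_k*\psi_\tau$ is radial about $a_k$, it equals $f_k\circ q_k$ for some $f_k$ that is $C^6$ on $(0,\infty)$. Let $F=H*\psi_\tau=\sum_kf_k\circ q_k$. By (6), the inequality $\mu_\tau*u_\tau\le\mu$, and Step 3,
$$\int JF\,d\mu_\tau\le\tau^{-C}\int|H|\,d\mu\le\kappa^2.\tag{9}$$

On $\mathcal R$ we have $|f_k''\circ q_k|\le JF/\kappa$. Everywhere on $I_k$ we have the crude bound $|f_k''|\le\tau^{-C}$. This follows by differentiating $f_k(s)=(H_k*\psi_\tau)(a_k+\sqrt s\,e_1)$ and using (6), $|H_k|\le M$ and $s\ge t/2$. Since $\mu_\tau\ge\mu_t$, events (E2) and (E4) give
$$\frac t2\int_{I_k}|f_k''|\le\int_{\{q_k\in I_k\}}|f_k''\circ q_k|\,d\mu_\tau\le\kappa+\tau^{-C}\kappa^c\le\frac{t\tau}2.$$
With $\lambda_k=f_k'(s_k)$, we conclude that
$$|f_k'-\lambda_k|\le\tau\quad\text{on }I_k.\tag{10}$$

**Step 5: the slopes.** Let $x\in\mathcal R$. A diagonal entry of the Hessian in (5) gives $|\sum_kf_k'|\le K^CJF(x)/\kappa$. Combining this with the gradient,
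$$\Big\|\sum_{k=0}^{d+1}f_k'\,(a_k,1)\Big\|\le K^CJF(x)/\kappa.$$
Multiplying by $A^{-1}$ gives, for each $k\le d$,
$$|f_k'(q_k(x))+\alpha_kf_{d+1}'(q_{d+1}(x))|\le K^CJF(x)/(\kappa t).$$

Fix $k$. By (E3) and (E4), the set $\mathcal R\cap\{q_k\in I_k,\ q_{d+1}\in I_{d+1}\}$ has $\mu_\tau$-mass at least $t^7-\tau/\sigma-\kappa^c\ge t^7/2$. By (9), it contains a point with $JF\le2\kappa^2/t^7$. Using this point and (10),
$$|\lambda_k+\alpha_k\lambda_{d+1}|\le K^C\kappa/t^8+\tau(1+|\alpha_k|)\le M^{-3}.\tag{11}$$
The point may depend on $k$. We constrain only two distances at a time, which is why no factor exponential in $d$ appears.

**Step 6: reading off the slopes.** Smoothing changes the indicator of a ball only within distance $\tau$ of its boundary. By (7) and (E5), for each ball in $H_k$ this shell holds at most a fraction $K^C\tau^c+\eta$ of the probes. Therefore
$$|\Delta_kh_k-\Delta_k(f_k\circ q_k)|\le M(K^C\tau^c+\eta)/\theta.$$
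By (10) and Step 1, $|\Delta_k(f_k\circ q_k)-\lambda_kw_k|\le\tau$. Hence, for all $k\le d+1$,
$$|\Delta_kh_k-\lambda_kw_k|\le M^{-3}.\tag{12}$$

**Step 7: conclusion.** For $k=d+1$, (12) says that $|\lambda_{d+1}w_{d+1}+1|\le M^{-3}$. For $k\le d$, put $\tilde\alpha_k=w_{d+1}\Delta_kh_k/w_k$. By (8), (11) and (12),
$$|\tilde\alpha_k-\alpha_k|\le M^{-5/2}+M^{-3}+|\alpha_k|M^{-3}\le M^{-2}.\tag{13}$$

Let $\Lambda=\operatorname{diag}(w_0,\dots,w_d)A^{-1}$. This matrix does not depend on $b$, and $\Lambda(a_0,1)=w_0e_0$. We have $\pi(b)=w_{d+1}^{-1}\Lambda A\tilde\alpha$. By (13), $A\tilde\alpha$ is within $2(d+1)M^{-2}$ of $(b,1)$. It is thus a positive multiple of some $(\tilde b,1)$ with $\|\tilde b-b\|\le1/K$. ∎

**Unknown dimension.** A solution with fewer landmarks extends by zeros to a solution of (1) with $h_d=0$. Then (13) forces $|\alpha_d|\le M^{-2}$. But $\alpha_d$ is an affine function of $b$ that equals $1$ at $a_d$, so its norm is at least $1/(d+1)$. By Lemma 2(b), $|\alpha_d|\le M^{-2}$ has probability at most $1/K$.

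## Appendix D. Proof of Theorem 2

Choose $1/K\gg t\gg s\gg1/N\gg\zeta$. Apply Theorem 1 to each $b_j$, with $1/\zeta$ in place of $K$. With probability at least $1-1/K$, all of the following hold.

- For every $j$, $\pi_j$ is a positive multiple of $\Lambda(\tilde b_j,1)$, where $\|\tilde b_j-b_j\|\le\zeta$.
- No $b_j$ is within $\zeta$ of the sphere of radius $r$ about $a_0$, by (7).
- We have $r^2\ge t$ and $\varphi_{a_0,2t}(r^2)\ge t$, by Lemma 4.
- Every simple set containing no $b_j$ has mass at most $N^{-1/3}$.

Translate so that $a_0=0$, adjusting $\Lambda$ accordingly. All points now have norm at most $2$. Forms $Q$ correspond bijectively to polynomials
$$P(x)=Q\big(\Lambda(x,1),\Lambda(x,1)\big)=x^{\mathsf T}Sx+2\beta\cdot x+\beta_0.$$
A large multiple of $\|x\|^2-r^2$ satisfies (2), so the program is feasible.

Take any solution. Formula (3) is unchanged by scaling $Q$, so normalize $\|P\|=1$. Then $P(\tilde b_j)<0$ for inner points and $P(\tilde b_j)>0$ for outer ones. Let $L=K^C$ bound $|P|$ and its Lipschitz constant on the ball of radius $3$.

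**Step 1: $P$ is small on a spherical cap.** Since $L\zeta\le s$, the simple set
$$E=\{\|x\|<r,\ P>s\}\cup\{\|x\|>r,\ P<-s\}$$
contains no $b_j$. So $\mu(E)\le N^{-1/3}$.

Let $\Omega=\{\omega\in S^{d-1}:|P(r\omega)|>2s\}$. For $\omega\in\Omega$, the set $E$ contains a radial segment of length $s/L$ on one side of $r\omega$. On this segment $p\ge p_t(r\omega)$, and the polar Jacobian is at least $r^{d-1}/2$. Hence
$$\int_\Omega p_t(r\omega)\,d\omega\le\frac{2LN^{-1/3}}{s\,r^{d-1}}.$$

For a unit vector $\omega_0$, let $\phi(\omega_0)$ be the fraction of the cap $\{\omega:\|r\omega-r\omega_0\|\le t\}$ that lies in $\Omega$. On this cap $p_t(r\omega)\ge p_{2t}(r\omega_0)$, so Fubini's theorem gives
$$\int\phi(\omega_0)\,p_{2t}(r\omega_0)\,d\omega_0\le\int_\Omega p_t(r\omega)\,d\omega.$$
The bound $\varphi_{a_0,2t}(r^2)\ge t$ says that $\int p_{2t}(r\omega_0)\,d\omega_0\ge2t/r^{d-2}$. So some cap has $\phi\le LN^{-1/3}/(str)\le s/L$. The average of $|P(r\omega)|$ over that cap is at most $3s$.

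**Step 2: $P$ is nearly the equation of the sphere.** Rotate so that the cap is centered on the last coordinate axis. Rotations change $\|\cdot\|$ by at most a factor $K^C$. Write $x=(y,x_d)$. The cap, on the sphere of radius $r$, is the graph of $x_d=\sqrt{r^2-\|y\|^2}$ over a ball $B'$ of radius between $t/2$ and $t$. Its area element lies between $1$ and $2$.

Divide with remainder:
$$P=\lambda(\|x\|^2-r^2)+P_2(y)+x_dP_1(y),\qquad\deg P_i\le i.$$
On the sphere,
$$P(y,x_d)\,P(y,-x_d)=P_4(y):=P_2(y)^2+(\|y\|^2-r^2)P_1(y)^2.$$
By Step 1, $\operatorname{avg}_{B'}|P_4|\le6Ls$. Lemma 2(a) then gives $\|P_4\|\le t^{-C}s$.

On a unit ball in $\mathbb R^{d-1}$ whose center has norm $4$, we have $\|y\|^2-r^2\ge1$. There $P_1^2+P_2^2\le P_4\le t^{-C}s$. A second use of Lemma 2(a) gives $\|P_1\|,\|P_2\|\le t^{-C}\sqrt s$. Rotating back,
$$\big\|P-\lambda(\|x\|^2-r^2)\big\|\le s^{1/3}.\tag{14}$$
Since $\|P\|=1$ and $r\le2$, we also have $|\lambda|\ge1/5$.

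**Step 3: the Gram matrix.** The matrix $G$ is unchanged when $e_0$ or any $\pi_j$ is rescaled. So we may substitute $\Lambda(0,1)$ for $e_0$ and $\Lambda(\tilde b_j,1)$ for $\pi_j$. Then (3) becomes
$$U_j=\Lambda\Big(b_j',-\frac{\beta\cdot b_j'}{\beta_0}\Big),\qquad G_{ij}=b_i'^{\mathsf T}\Sigma\,b_j',$$
where
$$b_j'=\frac{\tilde b_j}{1+\beta\cdot\tilde b_j/\beta_0},\qquad\Sigma=-\frac S{\beta_0}+\frac{\beta\beta^{\mathsf T}}{\beta_0^2}.$$
By (14), $|\beta_0|\ge t/6$, all denominators are nonzero, and
$$\|b_j'-b_j\|\le t^{-C}s^{1/3},\qquad\|\Sigma-I/r^2\|\le t^{-C}s^{1/3}.$$
So $\Sigma$ is positive definite, and $G$ is the Gram matrix of the vectors $\Sigma^{1/2}b_j'$. These lie within $1/(2K)$ of $b_j/r$. Any factorization of $G$ in $\mathbb R^d$ differs from them by an orthogonal map.

Both programs have rational data of size $K^{O(1)}$. The factorization can be computed to accuracy $1/(2K)$ in polynomial time. ∎

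## Appendix E. Proof of Theorem 3

The following lemma justifies step 5 of Algorithm 1 for all objects at once.

**Lemma 5 (Rankings separate points).** *There are $1/\xi,N_0\le K^{O(1)}$ such that $N_0$ i.i.d. points $b_i$ from $\mu$ have the following property with probability at least $1-1/K$. For all $x,x'$ of norm at most $K$ with $\|x-x'\|\ge1/K$, some $i,j$ satisfy*
$$q_x(b_i)<q_x(b_j),\qquad q_{x'}(b_i)\ge q_{x'}(b_j)+\xi.$$

*Proof.* Choose $1/K\gg t\gg1/N_0$ and put $\xi=t^6$. With the stated probability, every simple set of mass at least $t^{31}$ contains some $b_i$.

Given $x,x'$, let $o$ be their midpoint, $g=\|x'-x\|$ and $e=(x'-x)/g$. Let $e'$ be a unit vector orthogonal to $e$. Define
$$\chi(y)=\big(\|y-o\|^2,\ (y-o)\cdot e,\ (y-o)\cdot e'\big).$$
Then
$$q_x=\chi_1+g\chi_2+g^2/4,\qquad q_{x'}=\chi_1-g\chi_2+g^2/4.$$

By Lemma 2(b), $\mu_t\{|\chi_3|\ge t\}\ge1/2$. Cut the box $[0,4K^2]\times[-2K,2K]^2$, which contains $\chi(\mathbb B)$, into cubes of side $t^{10}$. Some cube contains a point $(\beta_1,\beta_2,\beta_3)$ with $|\beta_3|\ge t$ and has a preimage $E$ with $\mu_t(E)\ge t^{31}$. Put
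$$v=t^4\operatorname{sgn}(\beta_3)\,(\beta_3e-\beta_2e').$$
Since $\|v\|\le3Kt^4<t$, both $E$ and $E+v$ have $\mu$-mass at least $t^{31}$. They are simple, so there are $b_i\in E$ and $b_j\in E+v$.

For $y\in E$ we have $|(y-o)\cdot v|\le4Kt^{14}$. It follows that
$$|\chi_1(b_j)-\chi_1(b_i)|\le t^7,\qquad\chi_2(b_j)-\chi_2(b_i)\ge t^5/2.$$
Since $gt^5/2\ge2t^6$, both conclusions follow. ∎

**Parameters.** Choose $1/K\gg\rho$. Take $\xi$ and $N_0$ from Lemma 5, with $\rho^{-2}$ in place of $K$. Choose $\gamma$ with $\min(\xi,1/N_0)\gg\gamma$. Run PLE as in Theorem 2, with $1/\gamma$ in place of $K$.

PLE samples $n_0=K^{O(1)}$ objects. Take the constant in Theorem 3 so large that $(n_0+1)^2/n\le\gamma^3$ and the PLE phase costs at most $n$ triplets and operations.

Except with probability $K^C\rho^c\le\delta/2$, all of the following hold:

- the conclusions of Theorem 2 and Lemma 5;
- $r\ge\rho$, by (7);
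- the matrix with columns $(b_k,1)$, $1\le k\le d+1$, has inverse of norm at most $1/\rho$, by Lemma 3.

The similarity $\Psi(x)=\rho\,O(x-a_0)/(2r)$ then has ratio in $[\rho/4,1/2]$ and maps $\mathbb B$ into $\mathbb B$. After the rescaling in step 1, $\|\hat b_j-\Psi b_j\|\le\gamma$ for all $j$, with room to round $\hat b_j$ to $O(\log(1/\gamma))$ bits per coordinate. We show that $\Phi=\Psi^{-1}$ works. For reference points the error is at most $4\gamma/\rho\le\epsilon$.

**Objects placed by step 4.** The true distance from $b_k$ to $x$ lies between the distances to its two neighbors. Since the shell is thin,
$$\big|D_k^--\|\Psi x-\hat b_k\|^2\big|\le2\sqrt\gamma.$$
The equations of step 4 then give $|(\hat b_k-\hat b_1)\cdot(\hat x-\Psi x)|\le2\sqrt\gamma$.

The matrix with rows $b_k-b_1$ has least singular value at least $\rho$. So the matrix with rows $\hat b_k-\hat b_1$ has least singular value at least $\rho^2/5$. Hence
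$$\|\Phi\hat x-x\|\le40\sqrt{d\gamma}/\rho^3\le\epsilon.$$

**Objects placed by step 5.** The point $\Psi x$ is feasible. For any solution $\hat x$, the point $x'=\Phi\hat x$ has norm at most $1+4\sqrt d/\rho\le\rho^{-2}$. Whenever $q_x(b_i)<q_x(b_j)$ with $i,j\le N_0$, the constraints give
$$q_{x'}(b_i)-q_{x'}(b_j)\le32\sqrt\gamma/\rho^2<\xi.$$
By Lemma 5, $\|x'-x\|<\rho^2\le\epsilon$.

**Cost.** Call an object *exceptional* if, for some anchor, it lacks a neighbor or the true squared distances of its two neighbors differ by more than $\gamma$. Only exceptional objects reach step 5.

Consider a fresh draw from $\mu$ and fix an anchor. The squared distances from the anchor to this draw and to $b_{d+2},\dots,b_N$ are $N-d$ exchangeable numbers in $[0,4]$. At most $2+8/\gamma$ of them lack a neighbor or have neighbors more than $\gamma$ apart. A uniformly random object is therefore exceptional with probability at most
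$$\frac{(d+1)(2+8/\gamma)}{N-d}+\frac{(n_0+1)^2}n\le\gamma^2.$$
By Markov's inequality, there are at most $\gamma n$ exceptional objects, except with probability $\gamma\le\delta/2$.

Each of them costs $\mathrm{poly}(N_0,\log(1/\gamma))\le1/\gamma$ triplets and operations in step 5, for a total of at most $n$. Step 3 costs at most $(d+1)\lceil\log_2N\rceil=O(d\log K)$ triplets per object. Step 4 costs $O(d^2)$ operations per object, since its matrix is inverted only once. ∎

## Appendix F. Remaining Proofs

**Proof of Corollary 1.** Put $\varrho_0=\sqrt d+\sqrt{2\ln(2n/\delta)}$. With probability at least $1-\delta/2$, every $\|g_i\|\le\varrho_0$. Condition on this event, which preserves independence.

The truncated Gaussian density is radially nonincreasing. It is therefore a mixture of uniform densities on centered balls, of a random radius $\varrho\ge\|g_i\|$. For $d\ge2$, a standard Gaussian $g$ has $\mathbb E\|g\|^{-1}\le\sqrt{\pi/2}$, so $\mathbb E\varrho^{-1}\le2\sqrt{\pi/2}<3$. The erosion at scale $t$ has mass at least $\mathbb E(1-dt/\varrho)$, so this density is $1/(3d)$-thick.

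Divide all points by $R+s\varrho_0$ and apply Theorem 3 with failure probability $\delta/2$. Its parameter $K$ is polynomial in $dR/(s\epsilon\delta)$ and $\log n$. The factor $\log n$ is absorbed by increasing $C$. ∎

**Proof of Proposition 1(a).** Fix a possible output. Among its points, choose a simplex of maximum volume in their affine hull. It has at most $d+1$ vertices, and every output point is an affine combination of them with coefficients in $[-1,1]$.

If the output has error at most $\epsilon$, each $x_i$ lies within $(d+2)\epsilon$ of the same combination of the corresponding true points. This has probability at most $((d+2)\epsilon)^{d(n-d-1)}$. Given its random bits, an algorithm with a budget of $T$ triplets has at most $2^T$ outputs. So $2^T((d+2)\epsilon)^{d(n-d-1)}\ge1/2$. ∎

**Proof of Proposition 1(b).** Split the objects into three nonempty groups with centers $0$, $\lambda e_1$ and $\frac34e_1$, where $\lambda\in\{\frac18,\frac14\}$. Displace object $i$ from its center by $sv_i$, where $s=\sigma d$ and the $v_i$ are i.i.d. uniform in $\mathbb B$. Each law is $\sigma$-thick. Use the same $v_i$ for both values of $\lambda$.

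The first coordinate of $v_i$ has density at most $\sqrt d$. If $c$ is small enough, then with probability at least $0.9$ all these first coordinates differ by more than $100s$. On that event no triplet $(i,j,k)$ depends on $\lambda$:

- If $j$ and $k$ lie in different groups, the answer is decided by the groups.
- If all three objects share a group, their relative positions do not involve $\lambda$.
- If $j$ and $k$ share a group that does not contain $i$, the answer is decided by the order of their first coordinates and the side on which $i$ lies.

The ratio of the distances from the first center to the other two is $1/6$ in one case and $1/3$ in the other. So no output has error at most $c$ in both cases, and the two success probabilities sum to at most $1.1$. ∎
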